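\documentclass[twocolumn,amsmath,amssymb,pre]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\done}{\hfill$\square$}
\begin{document}

\title{Homeostatic Recurrent Neural Networks:\\ When Is the Fixed Point Unique?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The loop expansion for recurrent spiking networks is taken about a fixed point at which slow adaptation holds each neuron at a preferred spike probability. It is asked here whether these probabilities determine the thresholds. For finite, discrete-time networks of logistic neurons with exponential synapses, they do whenever the loop parameter at spike probability $1/2$, formed from the absolute values of the weights, is at most $1$. This constant is exact. For every $J>1$, a large excitatory network is constructed whose parameter is at most $J$ and which has two fixed points with identical rates, both stable under infinitely slow adaptation. At low rates, uniqueness can fail long before the expansion diverges. A pair of neurons with equal weights, unequal noise and any nonzero synaptic memory can have two stable fixed points while the expansion parameter at its actual rates is arbitrarily small.
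\end{abstract}

\maketitle

\section{Introduction}

Neurons adjust their excitability in response to their own activity \cite{Desai}. Roberts \cite{Roberts} built a perturbation theory for recurrent networks on regulation of this kind. Each neuron is assumed to have settled at a preferred spike probability $\hat p$, and correlations are expanded in chains of synaptic links. A link of weight $w$ contributes a factor $w\mu\hat p(1-\hat p)$, where $1/\mu$ measures the noise. For a pair of neurons at $\hat p=1/2$, the series converges when $|w|\mu/4<1$.

The method presupposes that the wiring and the preferred rates single out a state of the network. If two settings of the thresholds produced the same rates, the correlations would also depend on the history of adaptation. The purpose of this article is to find the coupling at which this becomes possible.

Existing arguments point toward uniqueness. At an equilibrium of a mean-field model, each threshold is an explicit function of the rates, and studies of homeostasis in such models have concentrated on oscillations and chaos \cite{Harnack,Nicola}. In thermal equilibrium, densities determine fields by convexity, as in the Hohenberg--Kohn theorem \cite{HK,CCL}. That argument covers networks with symmetric weights, equal noise and no synaptic memory \cite{Peretto}, but it relies on detailed balance. Without detailed balance, expansions at fixed mean activity \cite{Plefka,Kappen,Roudi} recover the fields order by order in the weights, which does not decide uniqueness at a given coupling. Bistable activity has also been observed in regulated spiking networks \cite{Cramer}. There the activity switches between levels, whereas our question concerns different parameter settings with the same long-time averages.

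We prove that the rates determine the thresholds in every finite network whose loop expansion at $\hat p=1/2$ converges absolutely, and also on the boundary of that region. No symmetry or sign condition is needed. We then show that the constant cannot be increased, even for purely excitatory networks. At low rates the convergence of the expansion gives no such guarantee. With synaptic memory and spike probabilities of at most $p$, the range of guaranteed uniqueness grows only like $\ln(1/p)$, while the radius of convergence grows like $1/p$. We know of no earlier determination of this range for a network without detailed balance.

The next two subsections define the model and its fixed points. Section~\ref{sec:pair} treats two neurons, Section~\ref{sec:many} finds the exact constant for general networks, and Section~\ref{sec:appl} discusses consequences and limitations.

\subsection{Spike response network}

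We use the model of Ref.~\cite{Roberts}, with a unit time step and a one-step delay. Neuron $i\in\{1,\dots,N\}$ emits spikes $S_i(t)\in\{0,1\}$. The normalized postsynaptic kernel is $\epsilon(m)=(1-\lambda)\lambda^{m-1}$ for $m\ge1$, where $0\le\lambda<1$. The case $\lambda=0$ has no synaptic memory. Given the past, the neurons spike independently with probabilities
\begin{gather}
P_i(t)=\sigma(h_i(t)),\qquad \sigma(h)=\frac1{1+e^{-h}},\\
h_i=b_i+\sum_j g_{ij}y_j,\quad y_j(t)=\sum_{m\ge1}\epsilon(m)S_j(t-m).\nonumber
\end{gather}
Here $g_{ij}=\mu_iw_{ij}$, and the bias $b_i=\mu_i(U_i-\theta_i)$ combines the background input and the threshold. Note that $0\le y_j\le1$. We measure the coupling by
\begin{equation}
\gamma=\text{spectral radius of }\Big(\frac{|g_{ij}|}4\Big),\quad
\Gamma=\max_i\sum_j|g_{ij}|.
\end{equation}
Thus $\gamma\le\Gamma/4$, and the sum over chains of links at $\hat p=1/2$ converges absolutely exactly when $\gamma<1$.

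The spike probabilities are bounded away from $0$ and $1$, and their dependence on the past decays exponentially. We may therefore use the Ruelle--Perron--Frobenius theorem and its perturbation theory \cite{PP}; see Ref.~\cite{Cessac} for this formalism in spiking networks. There is a unique stationary law. On H\"older functions of the spike history, with any sufficiently small exponent, the transition operator has a spectral gap. The stationary average $\langle\cdot\rangle$, as a bounded functional on these functions, is real analytic in $b$.

\subsection{Fixed points of slow adaptation}

Let $p_i(b)=\langle S_i\rangle$, and choose a \emph{target} $\hat p\in(0,1)^N$. Adaptation that is much slower than the network obeys
\begin{equation}
db_i/d\tau=\eta_i\,[\hat p_i-p_i(b)],\qquad \eta_i>0.
\label{eq:slow}
\end{equation}
A \emph{fixed point} is a solution of $p(b)=\hat p$. We call it \emph{stable} if it is linearly asymptotically stable for every choice of the $\eta_i$. A fixed point always exists by the Poincar\'e--Miranda theorem, because $p_i$ tends to $0$ and $1$ as $b_i\to-\infty$ and $+\infty$, uniformly in the other biases.

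The susceptibility $\chi_{ij}=\partial p_i/\partial b_j$ has a direct part and a recurrent part,
\begin{equation}
\chi=\diag(d)+R,\qquad d_i=\langle\sigma'(h_i)\rangle>0 .
\end{equation}
The entry $R_{ij}$ is the change in $\langle P_i\rangle$ caused by the change in the law of the past. If all weights are nonnegative, then $R_{ij}\ge0$, since raising a bias can only add spikes when the same uniform random numbers are used to generate them.

Let $\mathbb D=\{\psi\in\mathbb C:|\psi-\frac12|\le\frac12\}$. A fixed point is stable if
\begin{equation}
\det[\diag(d)+\diag(\psi)R]\ne0\quad\text{for all }\psi\in\mathbb D^N.
\label{eq:crit}
\end{equation}
Indeed, a mode $\beta e^{s\tau}$ of the linearized Eq.~(\ref{eq:slow}) satisfies $d_i\beta_i+\psi_i(R\beta)_i=0$ with $\psi_i=[1+s/(\eta_id_i)]^{-1}$, and this number lies in $\mathbb D$ when $\operatorname{Re}s\ge0$.

\section{\label{sec:pair}Two coupled neurons}

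\begin{theorem}\label{th:pair}
Consider two neurons with $w_{12}=w_{21}=w>0$ and no self-connections.

(a) If $\lambda=0$, every target has exactly one fixed point.

(b) For each $0<\lambda<1$ there are $M,c>0$ with the following property. If $\mu_2w=g$, $\mu_1w=Mg$ and $g$ is sufficiently large, then some target with $\hat p_1,\hat p_2\le e^{-cg}$ has at least three fixed points, two of which are stable.
\end{theorem}

In (b), both expansion parameters $w\mu_i\hat p_i(1-\hat p_i)$ tend to zero as $g\to\infty$.

Part (a) follows from $\hat p_1=(1-\hat p_2)\sigma(b_1)+\hat p_2\sigma(b_1+g_{12})$, which determines $b_1$, and from the corresponding equation for $b_2$. For (b) we show that lowering the threshold of neuron 1 can lower its rate, once neuron 2 has readapted. At the higher threshold, neuron 1 answers each isolated spike of neuron 2 at least twice. At the lower threshold, the two neurons fire together in long bursts. Throughout this section, $o(1)$ refers to $g\to\infty$.

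\subsection{Counting bursts}

Write the spike probabilities as
\begin{equation}
P_1=\sigma\big(Mg(y_2-a_k)\big),\quad P_2=\sigma\big(g(y_1-1+\delta)\big),
\end{equation}
with $a_k=\epsilon(k)/2$ and $\delta>0$. Fix an integer $\ell\ge0$ with $\lambda^{\ell+1}\le(1-\lambda)/4$, and put $K=k+\ell$. We shall use $k=2$ and one larger value $k_*$ that depends only on $\lambda$. Set $M=4/a_{k_*}$.

If neuron 2 has spiked in the last $k$ steps, then $y_2\ge2a_k$. If it has been silent for $K$ steps, then $y_2\le\lambda^K\le a_k/2$. Hence neuron 1 fires in the first case and is silent in the second, except with conditional probability at most $e^{-2g}$.

For a given $T$, divide the spikes of neuron 2 into \emph{bursts} by cutting at every silence of at least $T$ steps. Since $1-P_2\ge e^{-g\delta}/2$, each spike ends its burst with conditional probability at least $1/B$, where
\begin{equation}
B=(2e^{g\delta})^T.
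\end{equation}
The expected number of spikes in a burst, counted from any one of them and conditioned on the past, is therefore at most $B$. By stationarity, $p_2$ is the expected size of the burst that starts at time $0$, the size being zero if none starts there.

\subsection{Isolated spikes}

Take $k=2$, $T=K+1$, $e_0=\epsilon(T+1)$, and $\delta=\delta_0=e_0/(2T+2)$. Define the target $\hat p_2$ to be the resulting value of $p_2$. Since $y_1\ge0$,
\begin{equation}
\hat p_2\ge\tfrac12e^{-g(1-\delta_0)}.
\label{eq:lower}
\end{equation}

The probability that a burst starts at time $0$ and $S_1(-1)=1$ is at most $e^{-2g}$. If $S_1(-1)=0$, then for $0\le t\le T$ we have $y_1(t)\le1-e_0$, and so $P_2(t)\le q:=e^{-g(e_0-\delta_0)}$. Note that $qB=2^Te^{-ge_0/2}$. It follows that
\begin{equation}
\hat p_2\le B(e^{-2g}+q)=O(e^{-ge_0/2}).
\label{eq:upper}
\end{equation}
The rate of spikes that are not first in their burst is at most $Be^{-2g}+\hat p_2TqB=o(\hat p_2)$. A window of two steps thus contains a spike of neuron 2 with probability $(2-o(1))\hat p_2$, and
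\begin{equation}
p_1\ge(2-o(1))\,\hat p_2 .
\label{eq:two}
\end{equation}

\subsection{Sustained bursts}

Now take $k=k_*>2$, $T=K+k$ and $\delta_1=2\lambda^{k-1}$. We choose $k_*$ so large that $(T+2)\delta_1<\delta_0$.

First let $\delta=\delta_1$. If neuron 2 is silent at times $-T,\dots,-1$, then neuron 1 is silent at times $-k,\dots,-1$, apart from an event of probability at most $ke^{-2g}$. In that case $y_1(0)\le\delta_1$. Therefore
\[
p_2\le B\big(ke^{-2g}+e^{-g(1-2\delta_1)}\big)<\hat p_2
\]
for large $g$, by Eq.~(\ref{eq:lower}). By continuity, $p_2=\hat p_2$ at some $\delta>\delta_1$. Fix this $\delta$.

After a spike of neuron 2 at time $s$, neuron 1 fires at $s+1,\dots,s+k$ with probability $1-o(1)$. Then $y_1(s+k)\ge1-\lambda^{k-1}$, so $1-P_2(s+k)\le e^{-g\lambda^{k-1}}$. By induction, both neurons fire at every step from $s+k$ onward, with failure probability $o(1)$ per step.

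Let $A$ be the event that neuron 2 spikes during $[-K,-1]$. Applying the last statement to the first such spike gives $\hat p_2=\Pr(S_2(k)=1)\ge(1-o(1))\Pr(A)$. Since $p_1\le\Pr(A)+e^{-2g}$,
\begin{equation}
p_1\le(1+o(1))\,\hat p_2 .
\label{eq:one}
\end{equation}

\subsection{The fixed points}

Because $\chi_{22}>0$, the equation $p_2=\hat p_2$ defines a smooth curve $b_2(b_1)$ for all real $b_1$. Let $\phi(b_1)$ be the value of $p_1$ on this curve. Then $\phi'=\det\chi/\chi_{22}$, $\phi(-\infty)=0$ and $\phi(+\infty)=1$. By Eqs.~(\ref{eq:two}) and (\ref{eq:one}), $\phi>\frac53\hat p_2$ at $b_1=-Mga_2$, and $\phi<\frac43\hat p_2$ at the larger value $b_1=-Mga_{k_*}$.

By Sard's theorem we can choose $\hat p_1\in(\frac43\hat p_2,\frac53\hat p_2)$ to be a regular value of $\phi$. This level is crossed upward at least twice and downward at least once. At an upward crossing, the $2\times2$ matrix $\diag(\eta)\chi$ has positive trace and determinant, so the fixed point is stable. Equation~(\ref{eq:upper}) bounds the targets, and Theorem~\ref{th:pair} is proved. \done

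\section{\label{sec:many}Networks of many neurons}

\subsection{Uniqueness in the weak and noisy regime}

\begin{theorem}\label{th:weak}
Consider any finite network and any $0\le\lambda<1$.

(a) If $\gamma\le1$, all principal minors of $\chi$ are positive at every $b$, and every target has exactly one fixed point.

(b) That fixed point is stable if $\gamma\le2(\sqrt2-1)\approx0.83$, or if $\gamma\le1$ and $N=2$.

(c) The fixed point is also unique if all $\hat p_i\le p$ and $\Gamma e^\Gamma<(1-p)/p$.
\end{theorem}

The proof adapts the contraction method of Dobrushin and Vasershtein \cite{Dobrushin,Vasershtein}, which bounds the largest influence of a spike on an observable. Holding a rate fixed subtracts an average from that influence, and this can double its largest absolute value. We measure instead the spread of the influence, which the subtraction does not increase.

Write a history as $x=(x_{jm})$, with $x_{jm}=S_j(t-m)$. For a continuous complex function $f$, let $\cT f(x)$ be its expected value one step later. Let $\Delta_{jm}f$ be the change in $f$ when $x_{jm}$ is switched from $0$ to $1$. The change $\Delta_{jm}P_i$ has the sign of $g_{ij}$, and its modulus is at most
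\begin{equation}
\alpha_{ij}(m)=\tanh\big(|g_{ij}|\epsilon(m)/4\big).
\label{eq:alpha}
\end{equation}
Put $\alpha=\sum_m\alpha(m)$. Since $\tanh u<u$ for $u>0$, we have $\alpha_{ij}\le c|g_{ij}|/4$ for some $c<1$.

\begin{lemma}\label{lem:clamp}
Let $k=1$ and $\psi\in[0,1]^N$, or let $k=(1+\sqrt2)/2$ and $\psi\in\mathbb D^N$. If $k\alpha$ has spectral radius less than $1$, then $\diag(d)+\diag(\psi)R$ is invertible. The same holds if Eq.~(\ref{eq:alpha}) is replaced by any other bound $\alpha_{ij}(m)=O(\epsilon(m))$ that is valid at the given $b$.
\end{lemma}

\emph{Proof.} The positive vector $v=(1-k\alpha)^{-1}\mathbf 1$ satisfies $k\alpha v<v$. Hence, for some $z>1$ as close to $1$ as we wish,
\begin{equation}
k\sum_{j,m}\alpha_{ij}(m)z^mv_j\le v_i .
\label{eq:v}
\end{equation}
Let $I_{jm}$ be the smallest closed disk that contains $0$ and all values of $\Delta_{jm}f$. Denote its radius by $r_{jm}(f)$, and define
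\[
\|f\|=\sum_{j,m}z^mv_j\,r_{jm}(f).
\]
This quantity bounds a H\"older seminorm of $f$, up to a constant.

Suppose that $d_i\beta_i+\psi_i(R\beta)_i=0$ for all $i$, with $\beta\in\mathbb C^N$. Let $\Lambda(f)=\sum_i\beta_i\,\partial\langle f\rangle/\partial b_i$, with $f$ held fixed. This functional vanishes on constants, so $|\Lambda(f)|\le C\|f\|$. Differentiating $\langle f\rangle=\langle\cT f\rangle$ gives
\begin{equation}
\Lambda(f)=\Lambda(\cT f)+\sum_id_i\beta_ic_i ,
\end{equation}
where $c_i$ is an average of values of $\Delta_{i1}f$, weighted by $\sigma'(h_i)/d_i$. In particular $c_i\in I_{i1}$. The choice $f=x_{i1}$ shows that $\Lambda(\cT x_{i1})=(R\beta)_i$. Therefore
\begin{equation}
\Lambda(f)=\Lambda(\cT\tilde f),\qquad \tilde f=f-\sum_i\psi_ic_i\,x_{i1}.
\label{eq:iter}
\end{equation}

The subtraction changes only the differences with $m=1$. We claim that $r_{i1}(\tilde f)\le k\,r_{i1}(f)$. If $\psi_i\in[0,1]$, then $\psi_ic_i\in I_{i1}$. The translated disk $I_{i1}-\psi_ic_i$ thus contains $0$, which proves the claim in this case. If $\psi_i\in\mathbb D$, let $I_{i1}$ have center $o$ and radius $r$. Then
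\[
|\psi_ic_i-o|\le\Big|\frac{c_i}2-o\Big|+\frac{|c_i|}2
\le\sqrt{|o|^2+|c_i-o|^2}\le\sqrt2\,r .
\]
So $I_{i1}$ and $\psi_ic_i$ lie in a common disk of radius $(1+\sqrt2)r/2$, and translating that disk proves the claim.

Switching $x_{jm}$ changes $\cT\tilde f$ in two ways. It changes the stored history, which contributes an average of $\Delta_{j,m+1}\tilde f$. It also changes the probabilities of the new spikes. Changing these one at a time contributes, for each $i$, the factor $\Delta_{jm}P_i$ times an average of $\Delta_{i1}\tilde f$. The disk for $\Delta_{i1}\tilde f$ is convex and contains $0$, so this product lies in that disk multiplied by $\operatorname{sgn}(g_{ij})\alpha_{ij}(m)$. Adding the disks gives
\[
r_{jm}(\cT\tilde f)\le r_{j,m+1}(f)+k\sum_ir_{i1}(f)\,\alpha_{ij}(m).
\]
By Eq.~(\ref{eq:v}), $\|\cT\tilde f\|\le\|f\|/z$. Iterating Eq.~(\ref{eq:iter}) shows that $\Lambda(f)=0$ whenever $\|f\|<\infty$. Taking $f=\cT x_{i1}$ gives $R\beta=0$, and hence $\beta=0$. \done

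\emph{Proof of Theorem~\ref{th:weak}.} If $\gamma\le1$, the determinant in Eq.~(\ref{eq:crit}) does not vanish on $[0,1]^N$. It is positive at $\psi=0$, and so it is positive on the whole cube. When $\psi$ is the indicator of a set $A$, it equals $\prod_{i\notin A}d_i$ times the principal minor of $\chi$ on $A$. The Gale--Nikaido theorem \cite{GN} states that a differentiable map on a rectangle is injective if all principal minors of its Jacobian are everywhere positive. This proves (a).

If $\gamma\le2(\sqrt2-1)$, the second case of the lemma gives Eq.~(\ref{eq:crit}). If $N=2$, positive principal minors already imply stability. This proves (b).

For (c), every fixed point lies in the rectangle of biases defined by $\min_xh_i\le\ln[p/(1-p)]$ for all $i$. Each $h_i$ varies by at most $\Gamma$, so on this rectangle $\sigma'(h_i)\le e^{h_i}\le e^\Gamma p/(1-p)$. We may take $\alpha_{ij}(m)=|g_{ij}|\epsilon(m)e^\Gamma p/(1-p)$. The row sums of $\alpha$ are then less than $1$, and the argument for (a) applies. \done

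\subsection{Two stable fixed points just beyond the limit}

\begin{theorem}\label{th:sharp}
Let $0\le\lambda<1$ and $J>1$. There is a finite network with equal $\mu_i$, all $w_{ij}\ge0$, and $\gamma\le\Gamma/4\le J$, for which some target has two stable fixed points. The target probabilities can be taken arbitrarily close to $1/2$.
\end{theorem}

The network is a periodic chain of populations, gated by four slow random switches. A pattern of correlation with the switches can regenerate itself around the chain without changing any mean rate.

\subsubsection{Construction}

Each population has $\cN$ neurons with a common input. Let $z_A$ be the average of $2y_j-1$ over population $A$. A connection of \emph{strength} $J_{AB}$ means that $g_{ij}=4J_{AB}/\cN$ for all $i\in A$ and $j\in B$. The \emph{field} $\xi_A=h_i/2$ is a constant plus $\sum_BJ_{AB}z_B$, and
\begin{equation}
z_A(t+1)=\lambda z_A(t)+(1-\lambda)\tanh\xi_A(t)+\text{noise}.
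\label{eq:pop}
\end{equation}
Given the past, the noise is an average of $\cN$ independent, bounded, centered variables. The stationary mean of $z_A$ is $2p_A-1$.

Let $f(x)=\tanh Jx$, let $f^n$ denote its $n$th iterate, and let $m$ be its positive fixed point. A \emph{switch} is a population with field $Jz$, where $z$ is its own trace. Its stable values are $\pm m$. We use four independent switches and write $\omega_j=(z_j+m)/2m$. Their joint stable states form the set $\Omega=\{0,1\}^4$. Let $e_j$ be the state in which only switch $j$ is on, with indices taken modulo $4$. Put $q=m/4$ and
\begin{equation}
H_k(\omega)=q\,(\omega_k+\omega_{k+1}+2\omega_{k+2}+2\omega_{k+3}-1).
\end{equation}
On $\Omega$, $H_k$ vanishes only at $e_k$ and $e_{k+1}$, and otherwise $|H_k|\ge q$.

The ring consists of four segments of $D=n+\ell$ populations, or layers. We shall fix $\ell$ first, then take $n$ large, and finally take $\cN$ large. With $\kappa=J^{-(n-1)}$, the fields in segment $k$ are
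\begin{align}
\xi_{k,1}&=\kappa z_{k-1,D}+\sum_jc_{kj}\omega_j-q+\beta_{k,1},\nonumber\\
\xi_{k,i}&=Jz_{k,i-1}+\beta_{k,i}\qquad(2\le i\le D),\\
c_{kj}&=H_k(e_j)+q-\kappa f^{D-1}\big(\tanh H_{k-1}(e_j)\big).\nonumber
\end{align}
The $\beta_{k,i}$ are the adjustable biases. For large $n$ all the $c_{kj}$ are positive, and the total strength onto a first layer is $3/4+O(\kappa)$. Hence $\Gamma\le4J$.

We call segment $k$ \emph{open} in the states $e_k,e_{k+1}$ and \emph{closed} in the other states. The $c_{kj}$ are chosen so that, at $\beta=0$ and $\omega=e_j$, the noiseless ring has an equilibrium with $\xi_{k,1}=H_k(e_j)$. In that equilibrium, all layers of an open segment equal zero.

Let $\xi_0=q/2$, and restrict all biases to $|\beta_{k,i}|<\beta_0$, where $\beta_0=\min(q/4,\,J\tanh\xi_0-\xi_0)>0$. The first field of a segment is within $5\kappa+\beta_0$ of $H_k(\omega)$. So for large $n$, every field in a closed segment has modulus at least $\xi_0$, for any constant input to the segment. Each state closes at least one segment, and $\kappa J^{D-1}=J^\ell$. The static map around the ring therefore has slope at most $J^{4\ell}\sech^{2D}\xi_0$, which is less than $1$ for large $n$.

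It follows that, for each $\omega$, the noiseless ring has a unique equilibrium $z^\omega(\beta)$. This equilibrium is linearly stable and smooth in $\beta$. It attracts all initial values uniformly, because the dynamics preserves order and the orbits of the largest and smallest states both converge to it. Define
\begin{equation}
\bar z(\beta)=\frac1{16}\sum_{\omega\in\Omega}z^\omega(\beta).
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:limit}
As $\cN\to\infty$, the stationary means of the ring populations converge to $\bar z(\beta)$, together with their first derivatives in $\beta$. The averages $\langle\sech^2\xi_A\rangle$ converge to $\frac1{16}\sum_\omega[1-(z_A^\omega)^2]$. The convergence is locally uniform for $|\beta_{k,i}|<\beta_0$.
\end{lemma}

\subsubsection{Propagation at fixed rates}

The switches receive the target probability $1/2$, which they attain by symmetry. The ring receives the target given by $\bar z(0)$. We now find two further solutions of $\bar z(\beta)=\bar z(0)$.

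Regard a layer as a vector in $\mathbb R^\Omega$, with one component for each state of the switches, and use the Euclidean norm. Fix a segment $k$. Let $x_i^*$ be its $i$th layer at $\beta=0$, and let $x_0^*$ be the last layer of the preceding segment. Given any input $x_0\in[-1,1]^\Omega$, choose $\beta_1,\dots,\beta_D$ in turn so that each layer $x_i$ has the same sum of components as $x_i^*$. These choices are unique and continuous in $x_0$.

Let $v_k$ equal $1$ at $e_k$, $-1$ at $e_{k+1}$, and $0$ elsewhere. We claim that, as $n\to\infty$ with $\ell$ fixed,
\begin{gather}
x_i=x_i^*+f^{i-1}(\kappa a)\,v_k+o(1),\qquad\beta_i=o(1),\label{eq:prop}\\
a=\tfrac12v_k\cdot(x_0-x_0^*),\nonumber
\end{gather}
uniformly in $x_0$ and in $1\le i\le D$.

To prove this, write $x_i=x_i^*+a_iv_k+\zeta_i$ with $\zeta_i\perp v_k$. In the first layer, $|\beta_1|\le2\kappa$, $|\zeta_1|\le16\kappa$ and $a_1=\kappa a+O(\kappa^2)$. Since $f$ is odd and $x_i^*$ vanishes in the open states, $f$ maps $x_i^*+a_iv_k$ to $x_{i+1}^*+f(a_i)v_k$. By the mean value theorem,
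\[
x_{i+1}-x_{i+1}^*-f(a_i)v_k=\diag(s)(J\zeta_i+\beta_{i+1}\mathbf 1),
\]
where the $s_\omega\in(0,1]$ are slopes of $\tanh$. The components of the left side sum to zero. Hence $|\beta_{i+1}|\le J|\zeta_i|$, and the right side equals $JQ\zeta_i$, where
\[
Q=\diag(s)-\frac{ss^{\mathsf T}}{\sum_\omega s_\omega},\qquad 0\le Q\le\diag(s)\le1 .
\]

As long as $|\zeta_i|\le\xi_0/4J$, all slopes are bounded away from zero, and those of the closed states are at most $\sech^2(\xi_0/2)<1$. If $|Q\zeta|=|\zeta|$, then $Q\zeta=\zeta$. This forces $\zeta$ to be supported on the two open states and to have zero sum, so that it is a multiple of $v_k$. By compactness there is $\rho\in(1/J,1)$, depending only on $J$, such that $|Q\zeta|\le\rho|\zeta|$ for $\zeta\perp v_k$. For large $n$, induction now gives
\begin{equation}
|\zeta_i|\le16\kappa(J\rho)^{i-1}\le16J^\ell\rho^{D-1}=o(1).
\label{eq:zeta}
\end{equation}

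The two open fields of layer $i+1$ are $\pm Ja_i+u$, with $|u|\le2J|\zeta_i|$. Thus
\[
a_{i+1}=\tfrac12[\tanh(Ja_i+u)+\tanh(Ja_i-u)],
\]
which equals $f(a_i)+O(|\zeta_i|^2)$. Each step multiplies earlier errors by at most $J$. The accumulated error is $O(J^D\kappa^2+\sum_iJ^{D-i}|\zeta_i|^2)$. This is $o(1)$ by Eq.~(\ref{eq:zeta}), because $J^{D-i}|\zeta_i|\le16J^\ell\rho^{i-1}$. Equation~(\ref{eq:prop}) follows.

\subsubsection{Closing the ring}

Suppose that $|a|\ge m/8$. Iterating the inequality $1/f(x)\le1/(Jx)+1$ for $x>0$ gives
\[
|f^{n-1}(\kappa a)|\ge\Big(\frac8m+\frac J{J-1}\Big)^{-1}.
\]
The closed components of $x_n^*$ have modulus at least $\tanh\xi_0$. Neither bound depends on $n$, and all positive orbits of $f$ converge to $m$.

Since $f'(m)=J(1-m^2)<1$, we can choose $m'\in(m/2,m)$ with $\vartheta=J(1-m'^2)<1$. By Eq.~(\ref{eq:prop}) there is an $\ell_0$, depending only on $J$, such that for large $n$ every component of $x_i$ exceeds $m'$ in modulus when $n+\ell_0\le i\le D$. Consequently
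\begin{equation}
\kappa J^{D-1}\prod_{i=1}^D\max_\omega\big[1-x_i(\omega)^2\big]\le J^{\ell_0}\vartheta^{\ell-\ell_0}<1,
\label{eq:gain}
\end{equation}
where we now fix $\ell>\ell_0$ so that the last inequality holds.

Let $\cC_k^\pm$ be the set of inputs to segment $k$ with $\pm a\ge m/8$. These sets are nonempty, compact and convex. For such an input, $a_D$ has the sign of $a$ and $|a_D|>m/2$. Since $v_{k+1}\cdot v_k=-1$, the value of $a$ for the next segment is $-a_D/2+o(1)$. Hence segment $k$ maps $\cC_k^\pm$ into $\cC_{k+1}^\mp$. The four segments together map each of $\cC_1^+$ and $\cC_1^-$ into itself.

Brouwer's theorem gives a fixed input in each set. The corresponding biases $\beta^\pm$ are $o(1)$, so they lie in the allowed range, and the layers are the unique equilibria $z^\omega(\beta^\pm)$. Thus $\bar z(\beta^\pm)=\bar z(0)$. The two families of equilibria differ, and therefore $\beta^+\ne\beta^-$.

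\subsubsection{Stability and finite populations}

We first check Eq.~(\ref{eq:crit}) for the map $\bar z$ at $\beta^\pm$. The change of variables from $(b,p)$ to $(\beta,z)$ only multiplies $d$ and $R$ by $4$. Number the layers cyclically. Let $J_i$ be the strength from the preceding layer, and let $s_i(\omega)=1-x_i(\omega)^2$. A perturbation $\dot\beta$ of the biases produces
\[
\dot x_i=\diag(s_i)(J_i\dot x_{i-1}+\dot\beta_i\mathbf 1).
\]
The equation $d_i\dot\beta_i+\psi_i(R\dot\beta)_i=0$ reads $\dot\beta_i\sum_\omega s_i(\omega)=-\psi_iJ_i\,s_i\cdot\dot x_{i-1}$. Hence
\[
\dot x_i=J_i\diag(s_i)^{1/2}(1-\psi_i\Pi_i)\diag(s_i)^{1/2}\dot x_{i-1},
\]
where $\Pi_i$ is the orthogonal projection onto the vector $\sqrt{s_i}$. Since $|1-\psi_i|\le1$, we obtain $|\dot x_i|\le J_i\max_\omega s_i(\omega)\,|\dot x_{i-1}|$. Going around the ring and using Eq.~(\ref{eq:gain}) gives $\dot x=0$, and then $\dot\beta=0$.

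The case $\psi=\mathbf 1$ shows that the Jacobian of $\bar z$ is invertible at $\beta^\pm$. By Lemma~\ref{lem:limit}, the finite network has an exact fixed point near each of $\beta^\pm$ when $\cN$ is large. Since $\mathbb D$ is compact, Eq.~(\ref{eq:crit}) holds there for the ring populations. The switches receive no input from the ring or from each other. They only multiply the determinant by factors $d_A+\psi_AR_{AA}$, which are nonzero because $R_{AA}\ge0$ and $\operatorname{Re}\psi_A\ge0$.

It remains to allow the neurons within a population to adapt differently. By symmetry, $d_i=d_A$ and $R_{ij}=R_{AB}/\cN$ for $i\in A$ and $j\in B$. Averaging $d_i\dot\beta_i+\psi_i(R\dot\beta)_i=0$ over $A$ gives the population equation, with $\psi_A$ equal to the mean of the $\psi_i$. That mean lies in $\mathbb D$. So the population means of $\dot\beta$ vanish, which gives $R\dot\beta=0$ and then $\dot\beta=0$. Both fixed points are stable.

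Finally, all components of $\bar z(0)$ lie in $[-2m,2m]$, and $m\to0$ as $J\downarrow1$. Using a smaller $J$ brings the targets as close to $1/2$ as desired. This proves Theorem~\ref{th:sharp}. \done

\section{\label{sec:appl}Consequences for biological models}

The simulations of Ref.~\cite{Roberts} use $\mu=0.002$. For the pair, Theorem~\ref{th:weak} gives a unique, stable fixed point whenever $|w|\le2000$, the radius of convergence found there. For a periodic chain of any length, it gives uniqueness for $|w|\le1000$ and stability for $|w|\le828$. This includes the simulated value $w=-500$.

The positive minors also bear on current injection. When $\gamma\le1$, a small steady depolarizing current raises the rate of the injected cell. This remains true after any set of the other cells has readapted to its original rates, since the response is then a ratio of two principal minors. Section~\ref{sec:pair} shows that the sign can reverse at strong coupling, even without inhibition.

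Cortical spike probabilities per millisecond are far below $1/2$. Fix $0<\lambda<1$, and let $\Gamma_*(p)$ be the supremum of the bounds on $\Gamma$ that guarantee uniqueness for all networks with targets at most $p$. Theorems~\ref{th:pair}(b) and \ref{th:weak}(c) give
\begin{equation}
(1-o(1))\ln\frac1p\le\Gamma_*(p)\le C_\lambda\ln\frac1p\qquad(p\to0).
\end{equation}
The loop expansion converges for all $\Gamma<1/p$. The gap arises because rare bursts can carry a neuron to a gain far above the gain at its mean rate.

These results have limitations. The examples show that uniqueness can fail, but not that it fails in typical networks. They assume that adaptation is slower than the slowest fluctuation of the network, and those fluctuations are very slow in both constructions. For $N\ge3$ we have not proved that the unique fixed point is stable when $2(\sqrt2-1)<\gamma\le1$. We also do not know whether uniqueness can fail when the weights are symmetric, the noise is equal and $\lambda>0$.

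In summary, for this model the preferred rates determine the state of every finite network with $\gamma\le1$, and no larger constant has this property. Beyond it, the thresholds of a regulated network can retain a memory that is visible in its correlations and absent from all of its mean rates.

\appendix
\section{Large populations}

We prove Lemma~\ref{lem:limit}. It suffices to consider a convergent sequence of biases, along which the constants below can be chosen uniformly. Write Eq.~(\ref{eq:pop}) for all populations as $Z(t+1)=F(Z(t))+\text{noise}$. By Hoeffding's inequality, the noise exceeds any fixed size with probability $O(e^{-c\cN})$.

\emph{Concentration.} The map $F$ has a stable equilibrium $Z^\omega$ for each $\omega\in\Omega$. Its Jacobian $F'$ is nonnegative and has spectral radius less than $1$ at $Z^\omega$. We can therefore choose arbitrarily small disjoint balls $\cG_\omega$ about these points, in weighted $\ell^1$ norms, on which $F$ contracts by a factor $r<1$. Let $\cG$ be their union. Two facts hold.

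(i) The process leaves $\cG_\omega$ with probability $O(e^{-c\cN})$ per step.

(ii) Uniformly in the initial state, $Z(\cN)\in\cG$ with probability $1-o(1)$.

The first follows from the noise bound. For the second, consider a switch with $|z|\le m/2$ and next value $z'$. Jensen's inequality gives $\E|z'|\ge(1+c)|z|$. Also $\E|z'|\ge\frac12\E|z'-\E z'|\ge c/\sqrt{\cN}$. Together these give $\E|z'|\ge|z|+c'/\sqrt{\cN}$, so the switch leaves $[-m/2,m/2]$ in expected time $O(\sqrt{\cN})$. It then remains on the same side except with exponentially small probability per step. Once all four switches have left, $Z$ lies in a compact subset of the basin of some $Z^\omega$. It enters $\cG_\omega$ in a bounded number of steps with high probability, and (i) completes the proof of (ii).

By (i) and (ii), the stationary probability $\pi$ of the complement of $\cG$ satisfies $\pi\le o(1)\pi+O(\cN e^{-c\cN})$. Hence $\pi$ is exponentially small. The switches are independent and symmetric, so the probability of each $\cG_\omega$ tends to $1/16$. Shrinking the balls proves the convergence of the averages.

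\emph{Derivatives.} Take two copies of the network with the same stationary past. At time $0$, force one neuron of a ring population $A$ to spike in the first copy and to be silent in the second. Generate all other spikes with common uniform random numbers. Let $X(t)\ge0$ be the difference between the two values of $Z(t+1)$. Its switch components vanish, and $X(0)=2(1-\lambda)\mathbf e_A/\cN$, where $\mathbf e_A$ is a coordinate vector. Differentiating $\langle Z\rangle=\langle\cT^TZ\rangle$ and letting $T\to\infty$ at fixed $\cN$, using the spectral gap, gives
\begin{equation}
\frac{\partial\langle Z\rangle}{\partial\beta_A}
=\frac{\cN}2\sum_{t\ge0}\E\big[\sech^2\xi_A(0)\,X(t)\big].
\label{eq:resp}
\end{equation}

The law of each copy has a bounded density with respect to the stationary process. Up to time $\cN^2+1$, both copies therefore stay in one ball $\cG_\omega$, except with exponentially small probability. The conditional mean of $X(t+1)$ is $X(t)$ multiplied by the average of $F'$ between the two copies. Since $X\ge0$, its weighted $\ell^1$ norm is linear, and we obtain
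\[
\cN\,\E|X(t)|\le Cr^t+Ce^{-c\cN}\qquad(t\le\cN^2).
\]
Shrinking the balls shows that, for fixed $t$, the term in Eq.~(\ref{eq:resp}) converges to
\[
\frac{1-\lambda}{16}\sum_\omega\big[1-(z_A^\omega)^2\big]F'(Z^\omega)^t\,\mathbf e_A .
\]
The ring components of these limits sum over $t$ to $\partial\bar z/\partial\beta_A$.

For $t>\cN^2$ we use a truncated distance, a device taken from Ref.~\cite{HMS}. Let $\varrho=\min(1,\cN^2|X|)$. We claim that, for large $\cN$, its expectation is at least halved in $2\cN$ steps, from any ordered pair of states with equal switch values.

If $\varrho=1$, then by (ii) both copies are in the same ball after $\cN$ steps with probability $1-o(1)$. Contraction during the next $\cN$ steps, together with (i), gives $\E\varrho=o(1)$. If $\varrho<1$, then $X$ shrinks by the factor $\lambda$ per step until the copies first emit different spikes. The probability that they ever do so is at most $C\cN|X|=C\varrho/\cN$. So the expectation after $2\cN$ steps is at most $(C/\cN+\lambda^{2\cN})\varrho$. This proves the claim.

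Since $|X|\le C\varrho$, the terms with $t>\cN^2$ contribute $O(\cN^22^{-\cN/2})$ to Eq.~(\ref{eq:resp}). The derivatives therefore converge. \done

\end{document}
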